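# The optimal size of sum-of-squares certificates for matrix polynomials on the sphere, and applications to entanglement detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang and Fawzi showed that a matrix-valued form with $0\le F\le I$ on $S^{d-1}$ becomes a sum of squares of polynomials of degree $O(\varepsilon^{-1/2})$ after adding $\varepsilon I$, whatever the size of the matrix. These polynomials span a space of dimension $O(\varepsilon^{-(d-1)/2})$. We ask how small such a space can be if arbitrary functions are allowed. For every $d\ge 3$ the answer is $\varepsilon^{-(d-2)/2}$ up to logarithmic factors, so exactly one dimension of the sphere can be saved. The same law holds, up to a factor $\varepsilon^{o(1)}$, on every compact semialgebraic set. In quantum information, we deduce that the smallest semidefinite test for separability on $\mathbb C^k\otimes\mathbb C^d$ that is uniform in $k$ and has error $\varepsilon$ has size $k\,\varepsilon^{-(d-3/2)}$ up to logarithmic factors. The DPS hierarchy needs $k\,\varepsilon^{-(d-1)}$.

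**Contents.** 1 Introduction · 2 Background · 3 Proof of Theorem 1 · 4 Relation to quantum separability · 5 Conclusions · A Semialgebraic sets

## 1 Introduction

Let $F(x)$ be a symmetric $k\times k$ matrix whose entries are forms of degree $2n$ in $d$ variables. We study certificates for the inequality $F(x)\ge 0$ on the unit sphere $S^{d-1}$, in the positive semidefinite sense. Already for $2n=2$ this problem contains the verification of entanglement witnesses.

Fang and Fawzi [FF21, Theorem 2] proved the following. If $0\le F\le I$ on the sphere, $n\le d$ and $\ell\ge \mathsf C_nd$, then $F+\mathsf C_n'(d/\ell)^2I$ is a sum of squares of matrix polynomials of degree $\ell$ on the sphere. They emphasize that $k$ plays no role in this bound. For fixed $d$ and $n$, a single space of functions, of dimension $N=O(\varepsilon^{-(d-1)/2})$, therefore certifies matrices of all sizes to accuracy $\varepsilon$. The resulting semidefinite program has size $kN$.

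This program makes sense for any finite-dimensional space of functions. A better choice can in principle save a great deal: a disc is approximated to accuracy $\varepsilon$ by a linear program of size $O(\log(1/\varepsilon))$, although a polygon needs about $\varepsilon^{-1/2}$ sides [BTN01]. We are led to the following question, which we have not found in the literature.

*What is the smallest space of functions for which the theorem of Fang and Fawzi remains true?*

### 1.1 Sums of squares of arbitrary functions

We use a definition that also covers weighted sums of squares and vector-valued functions. A *dictionary of size $N$* is any map $A$ from $S^{d-1}$ to the positive semidefinite Hermitian $N\times N$ matrices. No regularity is assumed. We say that $F$ is *$A$-sos* if there are finitely many constant matrices $U_r\in\mathbb C^{N\times k}$ with

$$F(x)=\sum_r U_r^\dagger A(x)U_r\qquad\text{for all }x\in S^{d-1}.\tag{1}$$

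This is a semidefinite feasibility problem of size $kN$. If the row vector $a(x)$ lists a basis of a function space $V$ and $A=a^\dagger a$, then (1) says that $F$ is a sum of Hermitian squares of matrices with entries in $V$.

A dictionary has *accuracy $\varepsilon$ in degree $2n$* if $F+\varepsilon I$ is $A$-sos for every symmetric matrix form $F$ of degree $2n$, of any size, with $0\le F\le I$ on the sphere. Let $N_{d,n}(\varepsilon)$ be the least size of such a dictionary. Throughout, $\mathsf c$ and $\mathsf C$ denote positive absolute constants and logarithms are natural.

**Theorem 1.** *For all $d\ge3$, $n\ge1$ and $0<\varepsilon\le 1/2$,*

$$\left(\frac{\mathsf c}{d^4\sqrt\varepsilon\,\log^3(1/\varepsilon)}\right)^{d-2}\ \le\ N_{d,n}(\varepsilon)\ \le\ (2n+1)\left(\frac{\mathsf Cn}{\sqrt\varepsilon}\right)^{d-2}.$$

We add four comments.

- In terms of the size $N$, the error bound of [FF21] is $N^{-2/(d-1)}$. The best possible error is $N^{-2/(d-2)}$ up to logarithms. On $S^2$ this is a quadratic improvement.
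- The upper bound is attained by an explicit space of scalar functions.
- The lower bound uses only quadratic forms of matrix size $k=O_d(\varepsilon^{-1/2})$.
- The certificates of [FF21] depend linearly on $F$. Among linear certificates their exponent $(d-1)/2$ is optimal (Proposition 10), so the improvement requires a nonlinear step.

For scalar polynomials, the usual hierarchy is now known to converge at the rate $\ell^{-4}$. See [BGH+26], and [ZG26] for the torus. Those works keep polynomials as the functions to be squared and optimize their degree.

### 1.2 Other domains

The saving of exactly one dimension is not special to the sphere. For a compact set $S\subset\mathbb R^D$, define $N_{S,n}(\varepsilon)$ in the same way, using dictionaries on $S$ and symmetric matrix polynomials of degree at most $2n$ with $0\le F\le I$ on $S$.

**Theorem 2.** *If $S$ is a compact semialgebraic set of dimension $m\ge2$ and $n\geq 1$, then $N_{S,n}(\varepsilon)=\varepsilon^{-(m-1)/2+o(1)}$ as $\varepsilon\to0$.*

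### 1.3 Separability tests in quantum information theory

Let $\mathcal{SEP}(k,d)$ be the convex cone generated by the matrices $vv^\dagger\otimes xx^\dagger$ with $v\in\mathbb C^k$ and $x\in\mathbb C^d$. The Best Separable State problem asks for

$$h_{\rm Sep}(M)=\max_{\|v\|=\|x\|=1}(v\otimes x)^\dagger M(v\otimes x).$$

Each level of the Doherty–Parrilo–Spedalieri (DPS) hierarchy [DPS04] is built from operations on the second system only, so it has the same description for all $k$. We consider all relaxations with this property.

A *uniform test of size $N$* consists of a real subspace $\mathcal L\subseteq{\rm Herm}(N)$ and a linear map $\pi:\mathcal L\to{\rm Herm}(d)$ such that, for every $k$, the cone

$$\mathcal K_k=\{({\rm id}\otimes\pi)(Y):\ Y\in{\rm Herm}(k)\otimes\mathcal L,\ Y\ge0\}\tag{2}$$

contains $\mathcal{SEP}(k,d)$. Such families are projections of free spectrahedra [HKM17]. The test has *accuracy $\varepsilon$* if

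$${\rm Tr}[M\rho]\le(1+\varepsilon)\,h_{\rm Sep}(M)\,{\rm Tr}\rho\tag{3}$$

for all $k$, all $\rho\in\mathcal K_k$, and all Hermitian $M$ that are nonnegative on product vectors.

Level $\ell$ of the DPS hierarchy has accuracy $O(d^2/\ell^2)$ [NOP09, FF21], and Zeiss and Berta [ZB26] showed that the exponent of $\ell$ is optimal. Even if only the balanced partial transpose constraint is kept, that level has size of order $\ell^{2d-2}$, which is $\varepsilon^{-(d-1)}$. This is not the best possible.

**Theorem 3.** *For $d\ge2$ and $0<\varepsilon\le1/2$, the least size $N$ of a uniform test of accuracy $\varepsilon$ satisfies*

$$\left(\frac{\mathsf c}{d^4\sqrt\varepsilon\,\log^3(1/\varepsilon)}\right)^{2d-3}\ \le\ N\ \le\ \left(\frac{\mathsf C}{\sqrt\varepsilon}\right)^{2d-3}.$$

When the second system is a qubit, the optimal size is about $\varepsilon^{-1/2}$, against $\varepsilon^{-1}$ for DPS.

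Two kinds of lower bounds for general semidefinite programs are closely related. Scheiderer [Sch18] and Fawzi [Faw21] ruled out exact representations of the nonnegative forms and of the separable states, outside the classical cases. Harrow, Natarajan and Wu [HNW19] and Gharibian, Hecht and Rudolph [GHR26] proved lower bounds for approximations as the local dimensions grow. These results do not require uniformity in $k$. Under that requirement, Theorem 3 determines the exponent of $\varepsilon$ for every fixed $d$.

### 1.4 Overview of proof

For the upper bound we sweep out $S^{d-1}$ by rotating $S^{d-2}$. On $S^{d-2}$ we apply the kernel method of [FF21]. The method is linear, so the dependence on the rotation angle remains a trigonometric polynomial of degree $2n$. The matrix Fejér–Riesz theorem factors this polynomial with no increase in degree.

For the lower bound we work on a grid of side $p\approx\varepsilon^{-1/2}$ and dimension $m=d-1$, whose points are thought of as frequencies. We draw $t\approx m\log p$ random paths of length about $p$, any two of which meet at an independent random point. From these paths we build a quadratic matrix form. Its main term propagates a vector along each path, as in Kitaev's clock Hamiltonian [KSV02].

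A dictionary of size $N$ attaches to each path a subspace of dimension about $Np$, in a space of functions on about $p^m$ points. A certificate for our form produces a quantum state with constant weight in all $t$ subspaces. If $Np\ll p^m$, this state carries information about every path. Each random point helps to define only two paths, so these amounts of information add up, to more than the state can hold. This last step follows the use of Shearer's inequality for read-$k$ families in [GLSS15] and Nayak's bound for random access codes [Nay99].

The exponent $m-1$ is also that of the treewidth of the grid. A link between sums of squares on abelian groups and chordal covers of Cayley graphs was used for upper bounds in [FSP16].

### Organization

Section 2 collects the tools. Theorem 1 is proved in Section 3, Theorem 3 in Section 4, and Theorem 2 in Appendix A.

## 2 Background

**Polynomial kernels.** Let $\sigma$ be the uniform probability measure on $S^{D-1}$, with $D\ge2$. For a real univariate polynomial $q$, put

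$$(KG)(y)=\int q(\langle y,z\rangle)^2\,G(z)\,d\sigma(z).$$

By the Funk–Hecke formula, $K$ preserves the space of restrictions to the sphere of forms of degree $2n$.

Among polynomials $q$ of degree at most $\ell$ with $K1=1$, the maximum of $\int q(\langle y,z\rangle)^2\langle y,z\rangle\,d\sigma(z)$ is the largest zero of the Gegenbauer polynomial of degree $\ell+1$. This zero is at least $1-\mathsf CD^2/\ell^2$. See [FF21, Section 3] and [DJ12]. We need the following form of the main estimate of [FF21].

**Lemma 4.** *For $0<\varepsilon\le1$ there is a polynomial $q$ of degree at most $\ell\le\mathsf CnD/\sqrt\varepsilon$ with the following property. The operator $K$ is invertible on forms of degree $2n$, and $K^{-1}(G+\varepsilon I)\ge0$ for every Hermitian matrix form $G$ of degree $2n$ with $0\le G\le I$ on $S^{D-1}$.*

**Proof.** Take the maximizing $q$. Let $\|G\|_\infty$ be the maximum of the spectral norm on the sphere. For orthonormal $y,w$ and a unit vector $v$, the function $g(\theta)=v^\dagger G(y\cos\theta+w\sin\theta)v$ is a trigonometric polynomial of degree at most $2n$. Bernstein's inequality gives $|g''|\le4n^2\|G\|_\infty$. Hence, for $0\le\theta\le\pi$,

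$$\left|\tfrac12\big(g(\theta)+g(-\theta)\big)-g(0)\right|\le2n^2\theta^2\|G\|_\infty\le\pi^2n^2(1-\cos\theta)\|G\|_\infty .$$

The measure $q(\langle y,z\rangle)^2d\sigma(z)$ is invariant under $w\mapsto-w$. Integrating gives $\|KG-G\|_\infty\le\tau\|G\|_\infty$ for all Hermitian forms $G$ of degree $2n$, with $\tau=\mathsf C\pi^2n^2D^2/\ell^2$.

Choose the least $\ell$ with $\tau\le\varepsilon/2$. The Neumann series gives $\|K^{-1}G-G\|_\infty\le\varepsilon\|G\|_\infty$. Since $K^{-1}I=I$, the claim follows. ∎

**Factorization on the circle.** Let $H(\varphi)$ be a matrix trigonometric polynomial of degree at most $r$ with $H(\varphi)\ge0$ for all $\varphi$. The matrix Fejér–Riesz theorem [Ros68] states that $H(\varphi)=P(e^{i\varphi})^\dagger P(e^{i\varphi})$ for a matrix polynomial $P$ of degree at most $r$.

**Mutual information.** Let $b$ be a finite random variable, and let $\rho(b)$ be a density matrix on a finite-dimensional space $Q$. We use the following standard facts about the joint classical-quantum state [Wat18, Chapter 5].

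- The mutual information satisfies the chain rule and does not increase when a register is discarded.
- $I(b:Q)\le\log\dim Q$.
- $I(b:Q)$ is the relative entropy between the joint state and the product of its marginals. Relative entropy does not increase under measurement.

Suppose a measurement accepts the joint state with probability $P$, and the product of the marginals with probability at most $\alpha$. The binary entropy is at most $\log2$, so the last fact gives

$$I(b:Q)\ge P\log(1/\alpha)-\log2.\tag{4}$$

The next lemma is a version of Shearer's inequality.

**Lemma 5.** *Let $b=(b_e)$ be independent random variables indexed by the two-element subsets $e$ of $\{1,\dots,t\}$, and let $b^{(i)}=(b_e)_{e\ni i}$. For any states $\rho(b)$ on $Q$,*

$$\sum_{i=1}^tI(b^{(i)}:Q)\le2\log\dim Q.$$

**Proof.** If $T$ is a collection of variables other than $b_e$, independence gives $I(b_e:Q\mid T)=I(b_e:QT)$. This quantity can only grow when $T$ is enlarged. Order the pairs $e$. By the chain rule,

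$$I(b^{(i)}:Q)\le\sum_{e\ni i}I\big(b_e:Q\mid (b_f)_{f<e}\big).$$

Summing over $i$ counts each $e$ twice, so the total is at most $2I(b:Q)$. ∎

## 3 Proof of Theorem 1

### 3.1 The upper bound

We allow $F$ to take Hermitian values, which will be needed in Section 4. For $\varphi\in\mathbb R$ and $y\in S^{d-2}$, set

$$x(\varphi,y)=(y_1\cos\varphi,\ y_1\sin\varphi,\ y_2,\dots,y_{d-1}).$$

Every point of $S^{d-1}$ has this form. Choosing one preimage of each point makes $\varphi$ and $y$ functions on $S^{d-1}$. Take $q$, $\ell$ and $K$ from Lemma 4 with $D=d-1$, and define

$$V={\rm span}\{\,g(y)\,e^{ij\varphi}:\ \deg g\le\ell,\ \ 0\le j\le2n\,\}.$$

The polynomials of degree at most $\ell$ on $S^{d-2}$ span a space of dimension at most $2\binom{\ell+d-2}{d-2}$. Since $\ell\le\mathsf Cn(d-1)/\sqrt\varepsilon$, we get $\dim V\le(2n+1)(\mathsf Cn/\sqrt\varepsilon)^{d-2}$ after enlarging $\mathsf C$.

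Let $0\le F\le I$, and put $G_\varphi(y)=F(x(\varphi,y))$. This is a form of degree $2n$ in $y$ and a trigonometric polynomial of degree at most $2n$ in $\varphi$. By Lemma 4,

$$H(\varphi,z)=\big(K^{-1}(G_\varphi+\varepsilon I)\big)(z)\ge0.$$

The linear map $K^{-1}$ does not depend on $\varphi$, so $H$ still has degree at most $2n$ in $\varphi$. Thus $H(\varphi,z)=P_z(e^{i\varphi})^\dagger P_z(e^{i\varphi})$ with $\deg P_z\le2n$.

By Carathéodory's theorem, $\sigma$ has a finite cubature rule with positive weights $c_z$ that is exact in degree $2\ell+2n$. Therefore

$$F(x(\varphi,y))+\varepsilon I=\sum_zc_z\,q(\langle y,z\rangle)^2\,P_z(e^{i\varphi})^\dagger P_z(e^{i\varphi}).$$

The entries of $q(\langle y,z\rangle)P_z(e^{i\varphi})$ lie in $V$. This proves the upper bound.

### 3.2 The lower bound

Multiplication by $\|x\|^{2n-2}$ shows that it suffices to treat quadratic forms. We handle the real and complex spheres together, and write $x=(x_0,\dots,x_{d-1})$.

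- In the *real case*, $x\in\mathbb R^d$, $m=d-1$, and $F$ is a real symmetric quadratic matrix form.
- In the *complex case*, $x\in\mathbb C^d$, $m=2(d-1)$, and $F(x)=\sum_{i,j}\bar x_ix_jF_{ij}$ takes Hermitian values. Here "quadratic form" always means a linear combination of the $\bar x_ix_j$. Dictionaries and accuracy are defined as before, on the unit sphere of $\mathbb C^d$.

Let $\Sigma$ be the set of unit vectors with $x_0>0$ and $|x_i|\le x_0$ for all $i$. On $\Sigma$ we have $x_0^2\ge1/d$. We prove the following more precise statement.

**Theorem 6.** *Assume $m\ge2$. Let $p$ be a positive multiple of $4$, and let*

$$t=\lceil4m\log p\rceil,\qquad L=tmp,\qquad 0\le\varepsilon\le\frac1{5dt^2L^2}.$$

*Let $A$ be a dictionary of size $N$ on $\Sigma$. Suppose that $F+\varepsilon I$ is $A$-sos on $\Sigma$ for every quadratic matrix form $F$ of size at most $2^mtL$ with $0\le F\le I$ on the sphere. Then*

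$$N\ge\frac{(p/8)^m}{322\,L}.$$

**Angular coordinates.** We first realize $m$ independent phases by quadratic forms.

**Lemma 7.** *There are real-valued quadratic forms $w_1,\dots,w_m$ and commuting unitary matrices $Z_1(x),\dots,Z_m(x)$ of size $2^m$, defined for unit $x$ with $x_0\neq0$, such that:*

*(i) $|x_0|^2\le w_\mu(x)\le1$, and the entries of $w_\mu Z_\mu$ are quadratic forms, which are real in the real case;*

*(ii) for every $\theta\in[\pi/4,3\pi/4]^m$ there are $x\in\Sigma$ and a unit vector $h\in\mathbb C^{2^m}$ with $Z_\mu(x)h=e^{i\theta_\mu}h$ for all $\mu$.*

**Proof.** For $1\le j\le d-1$, let $w=|x_0|^2+|x_j|^2$ and

$$\Gamma_j=\frac1w\begin{pmatrix}|x_0|^2-|x_j|^2&2x_0\bar x_j\\2\bar x_0x_j&|x_j|^2-|x_0|^2\end{pmatrix},\qquad \sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\sigma_2=\begin{pmatrix}0&-i\\i&0\end{pmatrix}.$$

These matrices are unitary with determinant $-1$. Hence $\sigma_1\Gamma_j$ and $\sigma_2\Gamma_j$ lie in $SU(2)$. Their half-traces are the real and imaginary parts of $2u_j/(1+|u_j|^2)$, where $u_j=x_j/x_0$.

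List the matrices $\sigma_1\Gamma_j$ in the real case, and both $\sigma_1\Gamma_j$ and $\sigma_2\Gamma_j$ in the complex case. Let $Z_\mu$ be the $\mu$th matrix of the list, acting on the $\mu$th factor of $(\mathbb C^2)^{\otimes m}$, and let $w_\mu$ be the corresponding $w$. This gives (i).

The map $u\mapsto2u/(1+|u|^2)$ sends $[-1,1]$ onto itself and the closed unit disc onto itself. Since $|\cos\theta_\mu|\le1/\sqrt2$, we can choose $x\in\Sigma$ so that the $\mu$th half-trace is $\cos\theta_\mu$ for every $\mu$. The $\mu$th matrix then has the eigenvalue $e^{i\theta_\mu}$. Take for $h$ the tensor product of the corresponding unit eigenvectors. ∎

For $\omega\in\mathbb Z^m$ write $Z^\omega=\prod_\mu Z_\mu^{\omega_\mu}$. Let

$$X=\{\xi\in\mathbb Z^m:\ p/8\le\xi_\mu<3p/8\text{ for all }\mu\},\qquad \chi_\omega(\xi)=e^{2\pi i\langle\omega,\xi\rangle/p}.$$

Then $|X|=(p/4)^m$. Applying Lemma 7 with $\theta=2\pi\xi/p$, we fix for each $\xi\in X$ a point $x^\xi\in\Sigma$ and a unit vector $h(\xi)$ such that

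$$Z(x^\xi)^\omega h(\xi)=\chi_\omega(\xi)h(\xi)\qquad\text{for all }\omega\in\mathbb Z^m.\tag{5}$$

**A random matrix form.** For $1\le i<j\le t$, choose $b_{ij}=b_{ji}$ independently and uniformly in $\{0,\dots,p-1\}^m$.

For each $i$, let $\gamma_i(0),\gamma_i(1),\dots$ be the lattice path in $\mathbb Z^m$ that visits the points $b_{ij}$, $j\ne i$, in increasing order of $j$. It starts at the first of these points and ends at the last. Between consecutive points it corrects the first coordinate by unit steps, then the second, and so on. The path has $n_i\le L$ terms. Let $s_{ij}$ be a time with $\gamma_i(s_{ij})=b_{ij}$.

Our form acts on vectors $v=(v_{i,s})$, where $1\le i\le t$, $0\le s<n_i$ and $v_{i,s}\in\mathbb C^{2^m}$. Let $\mu(i,s)$ be the coordinate in which $\gamma_i(s)$ and $\gamma_i(s+1)$ differ. Define

$$\begin{aligned}
v^\dagger D(x)v&=\sum_i\sum_{s=0}^{n_i-2}w_{\mu(i,s)}(x)\,\big\|v_{i,s+1}-Z(x)^{\gamma_i(s+1)-\gamma_i(s)}v_{i,s}\big\|^2,\\
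v^\dagger Jv&=\sum_{i\ne j}\langle v_{i,s_{ij}},v_{j,s_{ji}}\rangle+2\sum_i\|v_{i,0}\|^2,\\
F_b(x)&=\frac15\Big(D(x)+\frac{|x_0|^2}{t^2L}\,J\Big).
\end{aligned}$$

By unitarity, each term of $D$ has the shape

$$w_\mu(\|v'\|^2+\|v''\|^2)-2\,{\rm Re}\langle v',w_\mu Z_\mu^{\pm1}v''\rangle,$$

and $w_\mu Z_\mu^{-1}=(w_\mu Z_\mu)^\dagger$. So $F_b$ is a quadratic matrix form, defined also where $x_0=0$. It has size at most $2^mtL$, and it is real in the real case.

**Lemma 8.** *For every $b$, we have $0\le F_b\le I$ on the sphere.*

**Proof.** We have $D\le4I$ and $J\le(t+1)I$, which gives $F_b\le I$.

For positivity we may assume $x_0\ne0$, by continuity. Put

$$u_{i,s}=Z^{-\gamma_i(s)}v_{i,s},\qquad E_i=\sum_s\|u_{i,s+1}-u_{i,s}\|^2.$$

The $Z_\mu$ are commuting unitaries, so $v^\dagger Dv\ge|x_0|^2\sum_iE_i$. Since $\gamma_i(s_{ij})=\gamma_j(s_{ji})$, we also have $v^\dagger Jv=u^\dagger Ju$.

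Write $a_i=u_{i,0}$ and $u_{i,s_{ij}}=a_i+r_{ij}$. By Cauchy–Schwarz, $\|r_{ij}\|^2\le LE_i$. Then

$$\begin{aligned}
u^\dagger Ju&=\Big\|\sum_ia_i\Big\|^2+\sum_i\|a_i\|^2+\sum_{i\ne j}\big(2\,{\rm Re}\langle a_i,r_{ji}\rangle+\langle r_{ij},r_{ji}\rangle\big)\\
&\ge\sum_i\|a_i\|^2-\sum_{i\ne j}\Big(\frac{\|a_i\|^2}t+(t+1)\|r_{ji}\|^2\Big)\ \ge\ -t^2L\sum_iE_i.
\end{aligned}$$

Combining the two bounds gives $F_b\ge0$. ∎

**One subspace for each path.** Identify $\{0,\dots,p-1\}$ with $\mathbb Z_p$. For consecutive points $\beta,\beta'$ in the list $b^{(i)}=(b_{ij})_{j\ne i}$, consider the $m$ full lines

$$\{(\beta'_1,\dots,\beta'_{\mu-1},\,z,\,\beta_{\mu+1},\dots,\beta_m):\ z\in\mathbb Z_p\},\qquad1\le\mu\le m.$$

Let $\Omega_i\subseteq\mathbb Z_p^m$ be the union of all these lines. It contains the path $\gamma_i$ and has at most $L$ elements.

Let $Q$ be the Hilbert space of functions $X\to\mathbb C^N$, with the counting measure on $X$. Operators on $Q$ are block matrices indexed by $X\times X$. Put $\kappa(\xi)=(x_0^\xi)^2/(5t^2L)$. Let $\Pi_i$ be the orthogonal projection onto the span of the functions

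$$\xi\ \mapsto\ \kappa(\xi)^{-1/2}\,\chi_\omega(\xi)\,h_\nu(\xi)\,A(x^\xi)^{1/2}c\qquad(\omega\in\Omega_i,\ \ 1\le\nu\le2^m,\ \ c\in\mathbb C^N).\tag{6}$$

These projections have three properties.

- **(a)** $\Pi_i$ depends only on $b^{(i)}$.
- **(b)** ${\rm Tr}\,\Pi_i\le2^mLN$.
- **(c)** $\mathbb E\,\Pi_i$ is block diagonal.

Only (c) needs an argument. Adding $\omega\in\mathbb Z_p^m$ to every point of $b^{(i)}$ preserves the distribution of $b^{(i)}$ and translates $\Omega_i$ by $\omega$. It therefore conjugates $\Pi_i$ by multiplication with $\chi_\omega$. So $\mathbb E\,\Pi_i$ commutes with all these multiplications, and the characters $\chi_\omega$ separate the points of $X$.

**From a certificate to a state.** The next lemma is the only place where the hypothesis on $A$ is used.

**Lemma 9.** *For every $b$ there is a density matrix $\rho(b)$ on $Q$ whose diagonal blocks each have trace at most $2/|X|$, and which satisfies ${\rm Tr}[\rho(b)\Pi_i]\ge1/3$ for all $i$.*

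**Proof.** By Lemma 8 and the hypothesis, $F_b(x)+\varepsilon I=\sum_rU_r^\dagger A(x)U_r$ on $\Sigma$. The matrices $U_r$ may depend on all of $b$.

Let $\psi_i(\xi)$ be the vector with components $v_{i,s}=\chi_{\gamma_i(s)}(\xi)h(\xi)$ on the $i$th path, and zero on the other paths. By (5), $D(x^\xi)\psi_i(\xi)=0$. Moreover $\psi_i^\dagger J\psi_j=1+\delta_{ij}$ and $\psi_i^\dagger\psi_j=n_i\delta_{ij}$. Define $f_{i,r}\in Q$ by

$$f_{i,r}(\xi)=\kappa(\xi)^{-1/2}A(x^\xi)^{1/2}U_r\psi_i(\xi).$$

Since $U_r$ does not depend on $\xi$, this is a linear combination of the functions (6). Hence $\Pi_if_{i,r}=f_{i,r}$. For each $\xi$, the certificate gives

$$\sum_r\langle f_{i,r}(\xi),f_{j,r}(\xi)\rangle=1+\delta_{ij}\Big(1+\frac{\varepsilon n_i}{\kappa(\xi)}\Big).\tag{7}$$

We have $\varepsilon n_i\le1/(5dt^2L)\le\kappa(\xi)$. So the right side of (7) equals $1$ for $i\ne j$ and lies in $[2,3]$ for $i=j$.

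Put $f_r=\sum_if_{i,r}$ and

$$\rho(b)=\frac{\sum_rf_rf_r^\dagger}{\sum_r\|f_r\|^2}.$$

By (7), $\sum_r\|f_r(\xi)\|^2\in[t^2+t,\ t^2+2t]$ for every $\xi$. This proves the claim about the diagonal blocks. It also shows that $\sum_r\|f_r\|^2\le(t+1)^2|X|$.

Finally, (7) and Cauchy–Schwarz give

$$(t+1)|X|\le\sum_r\langle f_{i,r},f_r\rangle=\sum_r\langle f_{i,r},\Pi_if_r\rangle\le(3|X|)^{1/2}\Big(\sum_r\|\Pi_if_r\|^2\Big)^{1/2}.$$

Thus $\sum_r\|\Pi_if_r\|^2\ge(t+1)^2|X|/3$, and ${\rm Tr}[\rho(b)\Pi_i]\ge1/3$. ∎

**Proof of Theorem 6.** Let $\alpha=2\cdot2^mLN/|X|$. We show that $\alpha\ge1/161$, which is the assertion. We may assume $\alpha<1$. Then $N\le|X|$, and so

$$2\log\dim Q\le4\log|X|\le t.$$

Consider the measurement that reads $b^{(i)}$ and then tests $\Pi_i$ on $Q$. It is well defined by (a). By Lemma 9, it accepts the joint state of $b^{(i)}$ and $Q$ with probability at least $1/3$.

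Let $\bar\rho=\mathbb E\,\rho(b)$. By (b), (c) and Lemma 9, the measurement accepts the product of the marginals with probability

$${\rm Tr}[\bar\rho\;\mathbb E\,\Pi_i]=\sum_{\xi\in X}{\rm Tr}\big[\bar\rho_{\xi\xi}(\mathbb E\,\Pi_i)_{\xi\xi}\big]\le\frac2{|X|}\,\mathbb E\,{\rm Tr}\,\Pi_i\le\alpha.$$

Now (4) and Lemma 5 give

$$t\Big(\frac13\log\frac1\alpha-\log2\Big)\le\sum_{i=1}^tI(b^{(i)}:Q)\le2\log\dim Q\le t.$$

Therefore $\alpha\ge1/(8e^3)>1/161$. ∎

**Choice of parameters.** Suppose $A$ has accuracy $\varepsilon\le1/2$. Let

$$\lambda=\log(1/\varepsilon),\qquad P=\frac{10^{-3}}{d^4\sqrt\varepsilon\,\lambda^2}.$$

If $P\ge4$, take $p=4\lfloor P/4\rfloor\ge P/2$. Then $\log p\le\lambda$ and $t\le5m\lambda$. Since $m\le2d$,

$$5dt^2L^2=5dt^4m^2p^2\le2\cdot10^5d^7\lambda^4P^2\le1/\varepsilon.$$

Theorem 6 applies and gives $N\ge p^{m-1}/(1610\cdot8^mm^2\lambda)$. As $m\ge2$ and $\lambda\ge\log2$, the denominator is at most $(\mathsf C\lambda)^{m-1}$. Hence, in both the real and the complex case,

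$$N\ge\left(\frac{\mathsf c}{d^4\sqrt\varepsilon\,\log^3(1/\varepsilon)}\right)^{m-1}.\tag{8}$$

If $P<4$, then (8) holds trivially once $\mathsf c$ is small enough. The forms used have size at most $2^mtL=O_d(\varepsilon^{-1/2})$. Taking $m=d-1$ completes the proof of Theorem 1.

### 3.3 Linear certificates

The kernel method assigns to each scalar form $f$ a Gram matrix $\Psi(f)$ that is linear in $f$, and it treats matrix forms entry by entry. No method of this kind improves the exponent of [FF21]. Below we identify $1$ with $\|x\|^2$.

**Proposition 10.** *Let $A$ be a dictionary of size $N$ on $S^{d-1}$, and let $0<\varepsilon\le1/2$. Let $\Psi$ be a linear map from quadratic forms to ${\rm Herm}(N)$ with $f(x)={\rm Tr}[\Psi(f)A(x)]$ on the sphere. Suppose that $({\rm id}\otimes\Psi)(F+\varepsilon I)\ge0$ for every symmetric quadratic matrix form with $0\le F\le I$. Then $N\ge c_d\,\varepsilon^{-(d-1)/2}$, where $c_d>0$ depends only on $d$.*

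**Proof.** The hypothesis extends to Hermitian $F$, because $F\oplus\bar F$ is conjugate to a real symmetric form by a constant unitary.

Write $F_0$ for the mean of $F$ on the sphere. If $F\ge0$, summing over an orthonormal basis containing $x$ gives $F(x)\le dF_0$. Conjugating by $(dF_0)^{-1/2}$, and passing to a limit if $F_0$ is singular, we obtain $({\rm id}\otimes\Psi)(F+d\varepsilon F_0)\ge0$.

Thus $f\mapsto\Psi(f+d\varepsilon f_0)$ is completely positive on the operator system of quadratic forms in $C(S^{d-1})$. By Arveson's extension theorem [Arv69] it extends to a completely positive map on $C(S^{d-1})$. So it equals $\int f\,dE$ for a measure $E$ with positive semidefinite $N\times N$ values.

The positive measure $\mu_x={\rm Tr}[A(x)E(\cdot)]$ satisfies $\int f\,d\mu_x=f(x)+d\varepsilon f_0$. It has mass $1+d\varepsilon$, and the integral of $y\mapsto1-\langle x,y\rangle^2$ is at most $d\varepsilon$. By Markov's inequality, the double cap

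$$B_x=\{y:\ 1-\langle x,y\rangle^2<2d\varepsilon\}$$

has $\mu_x(B_x)\ge1/2$.

Let $T=E(S^{d-1})$, with pseudoinverse $T^+$. Then $E(B_x)\le{\rm Tr}[T^+E(B_x)]\,T$, and therefore

$$\tfrac12\le(1+d\varepsilon)\,{\rm Tr}[T^+E(B_x)].$$

Summing over disjoint double caps shows that there are at most $2(1+d\varepsilon)N$ of them. By a volume argument, there is a disjoint family of cardinality $\Omega_d(\varepsilon^{-(d-1)/2})$. ∎

## 4 Relation to quantum separability

### 4.1 Examples of uniform tests

For level $\ell$ of the DPS hierarchy, $\mathcal L$ consists of the direct sums of a Hermitian operator on ${\rm Sym}^\ell(\mathbb C^d)$ with its partial transposes. The map $\pi$ traces out $\ell-1$ factors of the first summand. The block in which $s$ factors are transposed has size $\binom{s+d-1}{d-1}\binom{\ell-s+d-1}{d-1}$.

Any finite list of positive maps $\Lambda_1,\Lambda_2,\dots$ also defines a uniform test. Here $\mathcal L$ consists of the matrices $Y\oplus\Lambda_1(Y)\oplus\Lambda_2(Y)\oplus\cdots$, and $\pi$ returns $Y$.

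### 4.2 Duality between tests and dictionaries

For $W\in{\rm Herm}(kd)$, define $F_W$ by

$$v^\dagger F_W(x)v=(v\otimes x)^\dagger W(v\otimes x).$$

Every Hermitian quadratic matrix form on $\mathbb C^d$ arises in this way, from a unique $W$. The following lemma is the analogue for general tests of the duality between DPS and sums of squares in [FF21].

**Lemma 11.** *For $\varepsilon>0$, the least size of a uniform test of accuracy $\varepsilon$ equals the least size of a dictionary of accuracy $\varepsilon$ for quadratic forms on the complex sphere.*

**Proof.** For $z=\sum_ae_a\otimes z_a\in\mathbb C^k\otimes\mathbb C^N$, let $U$ be the matrix with columns $\bar z_a$. Then $z^\dagger(vv^\dagger\otimes A^{\mathsf T})z=v^\dagger U^\dagger AUv$ for every Hermitian $A$. Consequently $F$ is $A$-sos if and only if there is $R\ge0$ with

$$v^\dagger F(x)v={\rm Tr}\big[R\,(vv^\dagger\otimes A(x)^{\mathsf T})\big]\qquad\text{for all }v\text{ and all unit }x.\tag{9}$$

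*From a test to a dictionary.* For each unit $x$ we have $xx^\dagger\in\mathcal K_1$. Choose a positive semidefinite $A(x)^{\mathsf T}\in\mathcal L$ that $\pi$ maps to $xx^\dagger$.

Replace $\mathcal L$ by the span of these matrices, and $\mathbb C^N$ by the sum of their ranges. This can only shrink the cones $\mathcal K_k$, and now $\mathcal L$ contains a positive definite matrix.

Taking $M=I$ in (3) shows that the trace is nonnegative on $\mathcal K_k$. Given $0\le F\le I$, choose $M$ with $F_M=I-F$, so that $h_{\rm Sep}(M)\le1$. Put $W=(1+\varepsilon)I-M$. By (3), the functional

$$Y\mapsto{\rm Tr}[W({\rm id}\otimes\pi)(Y)]$$

is nonnegative on the positive semidefinite elements of ${\rm Herm}(k)\otimes\mathcal L$. This subspace contains a positive definite matrix, so by semidefinite duality the functional equals ${\rm Tr}[RY]$ for some $R\ge0$. Evaluating at $Y=vv^\dagger\otimes A(x)^{\mathsf T}$ gives (9) for $F_W=F+\varepsilon I$.

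*From a dictionary to a test.* Let $\mathcal L$ be the real span of the matrices $A(x)^{\mathsf T}$. The scalar forms $f+\varepsilon$ with $0\le f\le1$ span all real-valued quadratic forms. So by (9) every such form is a linear function of $A(x)^{\mathsf T}$. Hence $\pi(A(x)^{\mathsf T})=xx^\dagger$ defines a linear map on $\mathcal L$, and the cones (2) contain $\mathcal{SEP}(k,d)$.

To check (3) for $M\neq0$, normalize $h_{\rm Sep}(M)=1$ and put $W=(1+\varepsilon)I-M$. Then $F_W$ satisfies (9) for some $R\geq0$. The matrices $vv^\dagger\otimes A(x)^{\mathsf T}$ span ${\rm Herm}(k)\otimes\mathcal L$. Therefore ${\rm Tr}[W({\rm id}\otimes\pi)(Y)]={\rm Tr}[RY]$ on this space, which is nonnegative for $Y\ge0$. ∎

### 4.3 The optimal size of a uniform test

**Proof of Theorem 3.** By Lemma 11, the lower bound is (8) with $m=2d-2$.

For the upper bound, write each unit vector $x\in\mathbb C^d$ as a phase times a vector $x'$ whose first coordinate is real. The vectors $x'$ form the unit sphere of $\mathbb R\times\mathbb C^{d-1}=\mathbb R^{2d-1}$. We have $F(x)=F(x')$, and $F(x')$ is a quadratic form with Hermitian values in $2d-1\ge3$ real variables. Section 3.1 provides a dictionary of size at most $3(\mathsf C/\sqrt\varepsilon)^{2d-3}$ on this sphere. Compose it with $x\mapsto x'$ and apply Lemma 11. ∎

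**Remark 1** (Trace distance). The exponent is unchanged if the error is measured in trace norm. By adding a block of size $d$, we may assume that $\mathcal K_k$ consists of positive semidefinite matrices.

Applying (3) to $M=I+H$ with $\|H\|\le1$ shows that every state passing a test of accuracy $\varepsilon$ is within $2\varepsilon$ of a separable state in trace norm.

Conversely, let $M$ be nonnegative on product vectors. By polarization, each of its $d^2$ blocks of size $k$ has norm at most $2h_{\rm Sep}(M)$, so $\|M\|\le2d\,h_{\rm Sep}(M)$. A test with trace norm error $\varepsilon$ for all $k$ therefore has accuracy $2d\varepsilon$.

## 5 Conclusions

Certificates that serve matrix polynomials of all sizes on $S^{d-1}$ have optimal size $\varepsilon^{-(d-2)/2}$, up to logarithmic factors. The kernel construction of Fang and Fawzi has the optimal exponent among linear certificates. One Fejér–Riesz factorization lowers this exponent by $1/2$, and no other dictionary lowers it further. The same gap of $1/2$ separates the DPS hierarchy from the best uniform separability test.

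We do not know whether the logarithmic factors in Theorem 1 are necessary. Our lower bound also uses matrices that grow as $\varepsilon\to0$, so it does not determine the exponent for a fixed matrix size.

## A Semialgebraic sets (Theorem 2)

In this appendix, constants may depend on $S$, on $n$ and on the integer $r$ below. They never depend on the matrix size.

**Lower bound.** Some coordinate projection of $S$ to $\mathbb R^m$ has nonempty interior. So there is an affine map $u$ with $u(S)\supseteq[-1,1]^m$. Let $B=\max_S(1+2\|u\|^2)$.

Let $F$ be a quadratic matrix form on $\mathbb R^{m+1}$ with $0\le F\le I$ on $S^m$, and let $\varepsilon\le1/2$. The quadratic matrix polynomial

$$G(z)=B^{-1}\big(F(1,u(z))+\varepsilon\|u(z)\|^2I\big)$$

satisfies $0\le G\le I$ on $S$. Moreover

$$G(z)+\frac\varepsilon BI=\frac{1+\|u\|^2}B\,\big(F(x)+\varepsilon I\big),\qquad x=\frac{(1,u)}{\sqrt{1+\|u\|^2}},\quad u=u(z).$$

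Every $x\in\Sigma$ arises from some $z\in S$. Choose one such $z$ for each $x$ and rescale. A dictionary of accuracy $\varepsilon/B$ on $S$ then gives a dictionary of the same size and of accuracy $\varepsilon$ on $\Sigma$. The bound (8) uses only points of $\Sigma$, so it applies.

**Upper bound.** Fix $r\ge2$. By the Yomdin–Gromov parametrization theorem [Bur08], $S$ is the union of the images of finitely many continuous maps $\phi:[0,1]^m\to S$ whose derivatives up to order $r$ exist and are bounded on the open cube. Their derivatives of order less than $r$ are Lipschitz and extend to the closed cube.

For each $z\in S$, fix a representation $z=\phi(a,s)$ with $a\in[0,1]^{m-1}$ and $s\in[0,1]$. Let $(g_j)$ be a basis of the polynomial functions of degree at most $2n$ on $S$. The coefficient functionals are linear combinations of point evaluations. So if $F=\sum_jF_jg_j$ and $0\le F\le I$, then $\|F_j\|\le B_1$ for a constant $B_1$.

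Let $0<\delta<1$. Take a grid $(a_\nu)$ of mesh about $\delta^{1/2}$ in $[0,1]^{m-1}$, with multilinear interpolation weights $\eta_\nu(a)\ge0$ that sum to $1$. Partition $[0,1]$ into intervals $\Delta$ of length about $\delta^{1/r}$.

Let $T_{\phi,\nu,\Delta}F$ be the Taylor polynomial of degree $r-1$ of $s\mapsto F(\phi(a_\nu,s))$ at the midpoint of $\Delta$. For a constant $B_2$, we have $T_{\phi,\nu,\Delta}F+B_2\delta I\ge0$ on the closure of $\Delta$. The interpolation and Taylor estimates, applied to each $g_j$, give for $z=\phi(a,s)$ and $s\in\Delta$

$$F(z)=\sum_\nu\eta_\nu(a)\,T_{\phi,\nu,\Delta}F(s)+\sum_jF_j\,e_j(z).$$

Here the functions $e_j$ do not depend on $F$, and $|e_j|\le B_2\delta$ after enlarging $B_2$.

Parametrize the closure of $\Delta$ as an affine function of $\cos\varphi$. By the Fejér–Riesz theorem, $T_{\phi,\nu,\Delta}F+B_2\delta I$ is the Hermitian square of a matrix polynomial of degree less than $r$ in $e^{i\varphi}$. So the first sum, plus $B_2\delta I$, is certified by the functions $\eta_\nu(a)^{1/2}e^{il\varphi}$ with $0\le l<r$, each set to zero outside the points assigned to $(\phi,\Delta)$. There are $O(\delta^{-(m-1)/2-1/r})$ such functions.

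Each term of the second sum is absorbed using the two further functions $(B_2\delta\pm e_j)^{1/2}$, because

$$F_je_j+B_1B_2\delta I=\tfrac12(B_2\delta+e_j)(B_1I+F_j)+\tfrac12(B_2\delta-e_j)(B_1I-F_j).$$

The resulting dictionary has accuracy $O(\delta)$. Since $r$ is arbitrary, Theorem 2 follows. ∎
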